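# Zero Generalization Error below the Codimension Bound for Random Interpolators via Functional Transcendence

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that random interpolators can attain zero generalization error with far fewer samples than the codimension $c$ of the true parameter set. Yoshida, Ishikawa and Imaizumi showed that $c+1$ samples suffice for a uniformly drawn interpolator of an analytic model. For a fixed teacher and a tanh student of width $H$, this bound is of order $H$. We show that, at every depth, the interpolator obtained from Guess and Check in the limit of zero tolerance needs only $O(H^{D/(D+1)})$ samples, where $D$ depends only on the teacher's architecture. With one hidden layer, $D$ is the input dimension, and we prove a matching lower bound.

For the uniform interpolator, we refine the bound $c+1$ for all analytic models. Its threshold is $c/p+O(1)$ for tanh networks with one hidden layer and $p$ outputs, and exactly $c+1$ for wide scalar tanh networks. The sublinear rate therefore requires the change of sampler. The proofs combine volume estimates with the Ax–Schanuel theorem.

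## 1 Introduction

An over-parameterized network can fit its training data in many ways. Experiments indicate that such a fit often predicts well even when it is chosen at random, without a gradient method (Valle-Pérez et al., 2019; Chiang et al., 2023). The simplest way to make this choice is *Guess and Check* (G&C), which draws parameters until the training error falls below a tolerance.

Yoshida, Ishikawa and Imaizumi (2025), cited below as YII, gave a geometric explanation for noiseless teacher-student regression. Let $c$ be the codimension of the set of student parameters that reproduce the teacher. They proved that, from $c+1$ samples on, a uniformly drawn interpolator has zero generalization error.

For a fixed nonconstant tanh teacher, however, $c$ grows linearly with the student's width. This leads to our question:

> *Is the codimension the true threshold, or can a random interpolator recover the teacher from substantially fewer samples?*

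### 1.1 Our Result

We study the *strong sample complexity* of YII, the least sample size at which the generalization error is zero with probability one. We write $k_{\rm U}$ for its value under uniform sampling and $k_{\rm GC}$ for its value under G&C with tolerance tending to zero.

**Theorem 1 (Informal statement of Theorem 3).** *For a fixed nonconstant tanh teacher and a student of width $H$, almost surely*
$$k_{\rm GC}=O\big(H^{D/(D+1)}\big),\qquad\text{whereas}\qquad c>H.$$
*With one hidden layer and $m$ inputs, $k_{\rm GC}\asymp H^{m/(m+1)}$.*

Our contributions are the following.

1. For the models and sampler of YII, we prove an upper bound that never exceeds $c+1$, and a lower bound (Theorem 2).
2. For G&C on tanh networks of any depth, we improve on $c+1$ by a power of the width. The power is optimal for one hidden layer (Theorem 3).
3. For wide scalar tanh networks, we show that $k_{\rm U}=c+1$ (Theorem 5).
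4. For one hidden layer and $p$ outputs, we show that $k_{\rm U}=c/p+O(1)$. This gains the optimal factor $p$ over YII without changing the sampler (Theorem 6).

### 1.2 Related Works

**Generalization of random interpolators.** YII is the closest work, and we use its setting and its embedding of the teacher in the student. Buzaglo et al. (2024) bound the error of G&C through the prior mass of networks that imitate a narrow teacher. We also start from a lower bound on such a mass, but our conclusion is exact recovery. Alexander et al. (2025) show that G&C deteriorates with width in matrix factorization.

**Identification from generic samples.** Sontag (2002) proved that $2P+1$ generic evaluations separate the members of a $P$-parameter analytic family; see Alberti et al. (2026) for inverse problems. Gesmundo et al. (2025) identify a fixed point of a variety $X$ from $\dim X+1$ measurements. Our Lemma 8 is Sontag's incidence count with the codimension kept as a variable. Zhang et al. (2023, 2024) study local recovery near true parameters, and the latter work uses the model rank that appears in Theorem 2.

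**Learning coefficients.** The volume of nearly true parameters is governed by the real log canonical threshold. For one hidden layer, its sublinear growth in the width is known (Aoyagi and Watanabe, 2005; see also Kurumadani, 2026), and Watanabe (2026) gives an upper bound of order $H^{m/(m+1)}$. Lemma 10 is a version of that estimate for arbitrary depth. Such estimates do not control *wrong* interpolators, which may themselves be very singular. Controlling them is the main new step here.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\mathrm{Vol}$ for Lebesgue measure, and $\operatorname{trdeg}$ for transcendence degree over $\mathbb R$. A set of negative dimension is empty. As $H\to\infty$, implied constants depend only on the teacher's architecture. As $\varepsilon\to0$ or $\tau\to0$, they may depend on all other fixed data, including $H$ and the sample.

## 2 Preliminaries

### 2.1 Regression Problem with Teacher-Student Setting

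Let $\mathcal X\subset\mathbb R^m$ be open and connected. Let $\Theta\subset\mathbb R^d$ be compact and semianalytic with nonempty interior, for example a box. The teacher $f^*(x)$ and the student $f(x;\theta)$ take values in $\mathbb R^p$, and we put $g=f-f^*$. For i.i.d. inputs $x_1,x_2,\dots\sim\mathcal D$, the training and generalization errors are
$$\mathcal L_n(\theta)=\frac1{2n}\sum_{i=1}^n\|g(x_i;\theta)\|^2,\qquad \mathcal L(\theta)=\frac12\,\mathbb E\|g(x;\theta)\|^2 .$$

The following assumptions, taken from YII, hold throughout.

**Assumption 1.** $f^*$ is real analytic on $\mathcal X$, and $f$ is real analytic on $\mathcal X\times\Omega$ for an open set $\Omega\supset\Theta$.

**Assumption 2.** Some $\theta\in\Theta$ satisfies $f(\cdot;\theta)=f^*$.

**Assumption 3.** $\mathcal D$ is absolutely continuous with respect to Lebesgue measure.

### 2.2 Tanh Networks

A *tanh student* has depth $L\ge2$, hidden widths equal to $H$, and $\Theta=[-B,B]^d$. It is defined by
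$$h^{(0)}=x,\qquad \tilde h^{(\ell)}=(1,h^{(\ell)}),\qquad z^{(\ell)}=W^{(\ell)}\tilde h^{(\ell-1)},\qquad h^{(\ell)}=\tanh z^{(\ell)},\qquad f=z^{(L)} .$$

Its teacher is any **nonconstant** tanh network of depth $L$ with weights in $(-B,B)$. No genericity of these weights is assumed. The teacher has widths $m_0^*=m,\ m_1^*,\dots,m_L^*=p$ and $d^*$ parameters. We put
$$D=m_0^*+m_1^*+\dots+m_{L-2}^*,$$
so that $D=m$ when there is one hidden layer.

## 3 Interpolator and Teacher-Equivalent Set

### 3.1 Teacher-Equivalent Set

The interpolating set and the teacher-equivalent set are
$$\hat\Theta_n=\{\theta\in\Theta:\mathcal L_n(\theta)=0\},\qquad \bar\Theta=\{\theta\in\Theta:g(\cdot;\theta)\equiv0\}.$$
Let $\bar d=\dim\bar\Theta$ and $c=d-\bar d$. By analyticity, $\mathcal L(\theta)=0$ if and only if $\theta\in\bar\Theta$.

### 3.2 Two Random Interpolators

The *uniform interpolator* follows the normalized Hausdorff measure on $\hat\Theta_n$ in its top dimension. It lies in $\bar\Theta$ with probability one exactly when
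$$\dim(\hat\Theta_n\setminus\bar\Theta)<\bar d. \tag{1}$$
We let $k_{\rm U}$ be the least $n\ge1$ satisfying (1), which then holds for all larger $n$. Upper bounds on $k_{\rm U}$ also apply to every law that is absolutely continuous with respect to the uniform one.

The output of G&C with tolerance $\varepsilon^2$ follows the uniform distribution $\nu_{n,\varepsilon}$ on
$$\mathcal N_\varepsilon=\{\theta\in\Theta:\mathcal L_n(\theta)\le\varepsilon^2\}.$$
A *G&C law* is a weak limit point of $\nu_{n,\varepsilon}$ as $\varepsilon\to0$. Such laws exist by compactness and are supported on $\hat\Theta_n$, so they produce exact interpolators. We let $k_{\rm GC}$ be the least $n\ge1$ for which every G&C law gives mass one to $\bar\Theta$.

## 4 Generalization Error Analysis

### 4.1 General Analytic Models

For $j\in[m]$, let $\Theta_j$ be the set of $\theta\in\Theta\setminus\bar\Theta$ for which $\{x:g(x;\theta)=0\}$ has dimension at least $m-j$. The *model rank* is
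$$\rho(\theta)=\dim\operatorname{span}\{\partial_{\theta_a}f(\cdot;\theta):a\in[d]\},\qquad \rho_{\max}=\max_\Theta\rho .$$

**Theorem 2 (Uniform interpolator: general case).** *Almost surely, the following hold.*

*(i) With the maximum read as $0$ if it is negative or over the empty set,*
$$k_{\rm U}\le 1+\max_{j:\,\Theta_j\neq\emptyset}\left\lfloor\frac{\min\{\dim\Theta_j-\bar d,\ \rho_{\max}\}}{j}\right\rfloor .$$

*(ii) If $p=1$ and $\bar\theta$ is a fixed point of $\bar\Theta\cap\operatorname{int}\Theta$, then $k_{\rm U}\ge\min\{c+1,\rho(\bar\theta)\}$.*

The proof is in Appendix B. Since $\dim\Theta_j\le d$, part (i) contains the bound $c+1$. It can be smaller. For example, complex polynomials with $N$ coefficients, viewed as maps $\mathbb R^2\to\mathbb R^2$, have $\Theta_1=\emptyset$, and (i) gives $N+1$ in place of $2N+1$.

### 4.2 Main Theorem

**Theorem 3 (Sublinear strong sample complexity).** *In the setting of Section 2.2, there are constants $C,H_0$, depending only on $(m_0^*,\dots,m_L^*)$, such that the following hold almost surely for $H\ge H_0$.*

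*(i) For every $n\ge CH^{D/(D+1)}$, every G&C law has zero generalization error with probability one.*

*(ii) Let $\gamma=m/(m+1)$ if $L=2$, and $\gamma=1/2$ if $L\ge3$. For every $n\le H^\gamma/C$, every G&C law has positive generalization error with probability one.*

*(iii) $c\ge H+1$.*

The proof is in Appendices C and D. In particular $k_{\rm GC}=O(c^{D/(D+1)})$. Thus G&C recovers the teacher exactly from far fewer samples than there are neurons in one layer of the student.

### 4.3 Analysis for Near Interpolator Case

The same proof applies before the limit is taken.

**Proposition 4.** *Under the conditions of Theorem 3(i), almost surely, for every $\delta>0$,*
$$\nu_{n,\varepsilon}(\mathcal L\ge\delta)=O(\varepsilon)\qquad(\varepsilon\to0).$$

The corresponding proposition of YII needs $c+1$ samples and concerns a metric neighborhood of $\hat\Theta_n$. Proposition 4 concerns the sublevel set from which G&C draws.

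### 4.4 Proof Outline of Theorem 3

If the redundant neurons receive small signals, their effect is a Taylor polynomial with few coefficients, up to a negligible error. Cancelling these coefficients gives $\mathrm{Vol}(\mathcal N_\varepsilon)\gtrsim\varepsilon^{R-1}$ for an integer $R=O(H^{D/(D+1)})$. It remains to show that the volume near each wrong interpolator is $O(\varepsilon^R)$.

Consider an interpolator at which this local bound fails. Each hidden layer then has rank less than $R$ on most of the sample. Moreover, a hidden layer other than the last has at most $D$ algebraically independent neurons. Otherwise it would be too unlikely for all $H$ neurons of the next layer to lie near one small subspace.

The Ax–Schanuel theorem turns these algebraic dependences into linear relations with *rational* coefficients. Rational coefficients range over a countable set, so they cost no samples. Layer by layer, we describe the student with $O(R)$ real parameters. It must then equal the teacher once $n$ exceeds that number.

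## 5 Application to Uniform Interpolators of Tanh Networks

Both results of this section use the setting of Section 2.2 and are proved in Appendix E.

### 5.1 Deep Networks with One Output

**Theorem 5.** *Let $p=1$. For all sufficiently large $H$, almost surely $k_{\rm U}=c+1$. For $n<c$, the uniform interpolator has positive generalization error with probability one.*

Consequently, for $CH^{D/(D+1)}\le n\le H$, the G&C interpolator almost surely equals the teacher, while the uniform interpolator almost surely does not. In this range G&C does not approximate uniform sampling from $\hat\Theta_n$.

### 5.2 One Hidden Layer with Several Outputs

**Theorem 6.** *Let $L=2$, $H\ge m_1^*$ and $\mu=\min\{m,p\}$. Then $\mu(H+1)\le c\le\mu H+d^*$, and almost surely*
$$\min\{\lfloor c/p\rfloor+1,\ H-m_1^*\}\ \le\ k_{\rm U}\ \le\ \lceil\mu H/p\rceil+d^*+2m+3 .$$
*In particular, $k_{\rm U}=c/p+O(1)$.*

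## 6 Conclusion

The codimension bound is exact for uniform interpolators of wide scalar tanh networks. With one hidden layer and $p$ outputs, it is too large by a factor of $p$. For G&C, it is too large by a power of the width at every depth.

We have not determined the exponent of $k_{\rm GC}$ for $L\ge3$, where our bounds are $1/2$ and $D/(D+1)$. The gain in Theorem 3 is asymptotic in $H$ for a fixed teacher, and we make no claim about the running time of G&C.

## Appendix A. Basic Tools

**Definable sets.** "Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$, which contains analytic functions restricted to compact boxes. We use the following facts (van den Dries and Miller, 1996; van den Dries, 1998).

- A definable set is a finite union of analytic manifolds. If it is bounded and nonempty, it has finite positive Hausdorff measure in its dimension.
- For a definable map, the set $Y_a$ of points with $a$-dimensional fiber is definable. Its preimage, if nonempty, has dimension $\dim Y_a+a$.
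- A definable equivalence relation has a definable set of representatives.

Every set whose dimension we compute is a countable union of definable sets. Indeed, an identity between analytic functions can be tested on one compact box.

**Analytic functions.** On a connected domain, the zero set of a nonzero analytic function has positive codimension. Applying this to a minor shows that the evaluation matrix of $r$ fixed, linearly independent analytic functions at $x_1,\dots,x_n$ almost surely has rank $\min\{n,r\}$.

**Sublevel estimate** (Carbery et al., 1999). If $\kappa\ge1$ and $|u^{(\kappa)}|\ge\beta>0$ on an interval, then within that interval
$$\mathrm{Vol}\{|u|\le\tau\}\le C_\kappa(\tau/\beta)^{1/\kappa}. \tag{2}$$

**Theorem 7 (Ax, 1971, Theorem 3).** *Let $z_1,\dots,z_q$ be real analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}(z_1,\dots,z_q,e^{z_1},\dots,e^{z_q})$ is at least $q$ plus the generic rank of the Jacobian of $(z_1,\dots,z_q)$.*

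Write $\operatorname{rk}_{\mathbb Q}$ for the dimension of the $\mathbb Q$-span modulo constants. Since $\tanh z$ and $e^{2z}$ generate the same field, every finite family satisfies
$$\operatorname{rk}_{\mathbb Q}\{z_j\}\le\operatorname{trdeg}\{z_j,\tanh z_j\}. \tag{3}$$

**Lemma 8.** *Let $G(x;\eta)$ be analytic on $\mathcal X\times\Omega'$. Let $Q\subset\mathcal X$ be a finite union of compact boxes, and let $T$ be definable with compact closure in $\Omega'$. Suppose that $\dim\{x\in Q:G(x;\eta)=0\}\le m-j$ for all $\eta\in T$. Then, for almost every $(x_1,\dots,x_n)\in Q^n$,*
$$\dim\{\eta\in T:G(x_i;\eta)=0\ \ \forall i\}\le\dim T-jn .$$

*Proof.* The set of solutions $(\eta,x_1,\dots,x_n)$ has dimension at most $\dim T+n(m-j)$. Its projection to $Q^n$ can therefore have nonempty fibers of dimension greater than $\dim T-jn$ only over a set of dimension less than $nm$. ∎

Take $j=1$ and exhaust both spaces by boxes. For any analytic $G$ on $\mathcal X\times\mathbb R^P$, we obtain the dimension bound used by YII: almost surely,
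$$\dim\{\eta:G(\cdot;\eta)\not\equiv0,\ G(x_i;\eta)=0\ \ \forall i\in[n]\}\le P-n. \tag{4}$$

## Appendix B. Proof of Theorem 2

Let $J_n(\theta)$ be the $np\times d$ Jacobian of $\theta\mapsto(f(x_i;\theta))_{i\in[n]}$.

**Lemma 9.** *If $J_{n+1}$ has rank $(n+1)p$ at a point of $\bar\Theta\cap\operatorname{int}\Theta$, then $\dim(\hat\Theta_n\setminus\bar\Theta)\ge d-np$. If also $np\le c$, then $k_{\rm U}>n$.*

*Proof.* Near that point, $\hat\Theta_n$ is a manifold of dimension $d-np$, and $\bar\Theta$ lies in the lower-dimensional submanifold $\hat\Theta_{n+1}$. Now apply (1). ∎

**Part (ii).** Almost surely $J_{n+1}(\bar\theta)$ has rank $\min\{n+1,\rho(\bar\theta)\}$. Apply Lemma 9 with $n=\min\{c,\rho(\bar\theta)-1\}$. If this $n$ is not positive, the claim is trivial.

**Part (i).** Let $n$ be the stated bound. It suffices to work on the event $x_1,\dots,x_n\in Q$, where $Q\subset\mathcal X$ is a finite union of nondegenerate compact rational boxes, because countably many such events cover all samples.

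Let $T_j\subset\Theta_j$ consist of the parameters for which the zero set of $g(\cdot;\theta)$ in $Q$ has dimension $m-j$. These sets cover $\hat\Theta_n\setminus\bar\Theta$. For each nonempty $T_j$, either $jn>\dim\Theta_j-\bar d$ or $jn>\rho_{\max}$. In the first case, Lemma 8 gives $\dim(\hat\Theta_n\cap T_j)<\bar d$.

In the second case, let $T\subset T_j$ be a definable set with one representative of each function. We claim that $\dim T\le\rho_{\max}$. On a manifold contained in $T$, maximize the rank of the differential of $\theta\mapsto f(\cdot;\theta)|_S$ over all points and all finite $S\subset\mathcal X$. The maximum is at most $\rho_{\max}$. Near a maximizer the rank is constant and does not increase when a point is added to $S$. Hence the whole function $f(\cdot;\theta)$ is constant along the local fibers. By the choice of $T$, these fibers are points, which proves the claim.

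Lemma 8 now shows that $T$, and therefore $T_j$, contains no interpolator. Thus (1) holds. ∎

## Appendix C. Volume Estimates for Tanh Networks

We number the outputs so that $f_1^*$ is nonconstant. Let $V_\ell$ be the function space spanned by the components of $\tilde h^{(\ell)}$. For a set $S$ of $s$ inputs, let $\Delta_{\ell,S}(\theta)$ be the largest absolute value of an $s\times s$ minor of the matrix with rows $\tilde h^{(\ell)}(x)$, $x\in S$.

Call the first $m_\ell^*$ units of layer $\ell$ *core* units, and the others *extra*. All inputs and outputs are core units. An *embedded teacher* has the teacher's weights and biases on the core, zero weights from extra to core units, and arbitrary remaining parameters. It lies in $\bar\Theta$. With $N=m_2^*+\dots+m_L^*$, this construction of YII gives
$$c\le d^*+NH. \tag{5}$$

**Lemma 10.** *For every sample and every integer $K\ge1$, we have $\mathrm{Vol}(\mathcal N_\varepsilon)\gtrsim\varepsilon^{\Lambda}$, where $\Lambda=d^*+DH/K+NK^D$.*

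*Proof.* Put $t=\varepsilon^{1/K}$. Choose the core parameters within $\varepsilon$ of the teacher's. Write the core-to-extra weights, of which there are at most $DH$, as $tU$ with the entries of $U$ in $[-1,1]$. Leave the extra biases and the extra-to-extra weights free. These choices have volume $\gtrsim\varepsilon^{d^*+DH/K}$.

Let $u\in\mathbb R^D$ collect the values of the student's core units in layers $0,\dots,L-2$. It is bounded on the sample. The extra activations of layer $\ell$ equal $\Psi_\ell(tu)$. Here $\Psi_\ell$ is smooth and depends only on $U$ and the free parameters, which range over a compact set. Uniformly in these,
$$\Psi_\ell(tu)=\sum_{|\alpha|<K}(tu)^\alpha\psi_{\ell,\alpha}+O(\varepsilon),$$
with at most $K^D$ coefficient vectors $\psi_{\ell,\alpha}$.

For each core unit of layer $\ell+1$, require its vector $v$ of weights from extra units to satisfy $|v\cdot\psi_{\ell,\alpha}|\le\varepsilon$ for all $|\alpha|<K$. This holds within distance of order $\varepsilon$ of a linear subspace of codimension at most $K^D$. So each of the $N$ vectors $v$ has admissible volume $\gtrsim\varepsilon^{K^D}$.

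The extra units now contribute $O(\varepsilon)$ to each core preactivation. Induction over the layers gives $g(x_i;\theta)=O(\varepsilon)$. Fubini's theorem and a constant rescaling of $\varepsilon$ finish the proof. ∎

The next lemma says that a wide layer is rarely degenerate.

**Lemma 11.** *Let $0\le\ell\le L-2$ and $K\ge2$, and let $S$ consist of $s\le H$ inputs. Suppose that every function on $S$ is the restriction of a polynomial of degree less than $K$ in $h^{(\ell)}(\cdot;\theta_0)$. Put*
$$\phi(\omega)=\big(\tanh(\omega\cdot\tilde h^{(\ell)}(x))\big)_{x\in S}.$$

*(a) At $\theta_0$, the values of $\phi$ on any nonempty open set span $\mathbb R^S$. This part does not need $s\le H$.*

*(b) Some neighborhood $U$ of $\theta_0$ satisfies $\mathrm{Vol}(U\cap\{\Delta_{\ell+1,S}\le\tau^s\})=O(\tau^{(H-s)/K})$.*

*Proof.* Write $\tanh^{(\kappa)}=P_\kappa(\tanh)$, so that $P_1=1-T^2$ and $P_{\kappa+1}=(1-T^2)P_\kappa'$. By induction and Rolle's theorem, $P_\kappa$ has degree $\kappa+1$ and $\kappa+1$ distinct roots in $[-1,1]$. Hence $\tanh^{(K-1)}$ and $\tanh^{(K)}$ have no common real zero.

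The directional derivatives of $\phi$ are
$$\partial_v^\kappa\phi(\omega)=\Big(\tanh^{(\kappa)}\big(\omega\cdot\tilde h^{(\ell)}(x)\big)\,\big(v\cdot\tilde h^{(\ell)}(x)\big)^\kappa\Big)_{x\in S}.$$
As $v$ ranges over unit vectors, the powers $(v\cdot\tilde h^{(\ell)})^\kappa$ span all polynomials of degree at most $\kappa$ in $h^{(\ell)}$. For $\kappa\in\{K-1,K\}$, these polynomials include the indicator on $S$ of any given point. For one of these two values of $\kappa$, the first factor is nonzero at that point. So, at every $\omega$, the derivatives of orders $K-1$ and $K$ span $\mathbb R^S$. This proves (a).

For (b), let $\omega_j$ be the incoming weights of neuron $j$ in layer $\ell+1$. For each $j$, choose a basis of $\mathbb R^S$ among these derivatives at $\theta_0$. By continuity, there are $\beta>0$ and a box $U$ around $\theta_0$ with the following property. For each $j$ and each unit vector $\xi\in\mathbb R^S$, one of the chosen pairs $(v,\kappa)$ satisfies
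$$|\partial_v^\kappa\langle\xi,\phi(\omega_j)\rangle|\ge\beta\quad\text{throughout }U.$$

Fix the earlier layers and a proper subspace $E\subset\mathbb R^S$. Take $\xi\perp E$ and apply (2) on lines parallel to $v$. The weights $\omega_j$ with $\operatorname{dist}(\phi(\omega_j),E)\le\tau$ then have volume $O(\tau^{1/K})$, uniformly in $E$ and in the earlier layers.

Suppose that $\Delta_{\ell+1,S}\le\tau^s$. Select columns $\phi(\omega_j)$ one at a time, each at distance greater than $\tau$ from the span of those already selected. The process stops with fewer than $s$ columns, and all remaining columns lie within $\tau$ of their span. For each possible selected set, Fubini's theorem bounds the volume by $O(\tau^{(H-s)/K})$. There are finitely many such sets. ∎

If $h^{(\ell)}$ is injective on $S$, the hypothesis holds with $K=\max\{s,2\}$. Part (a) therefore has two consequences.

**(C1)** If $h^{(\ell)}$ is nonconstant, the functions $\tanh(\omega\cdot\tilde h^{(\ell)})$, with $\omega$ in any nonempty open set, span an infinite-dimensional space. Membership in a given finite-dimensional space is thus a condition of positive codimension on $\omega$.

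**(C2)** Almost surely, for $n\le H-m_{L-1}^*$, some embedded teacher in $\operatorname{int}\Theta$ has $\operatorname{rank}J_n=np$. Indeed, the values $f_1^*(x_i)$ are distinct, so at an embedded teacher $h^{(L-2)}$ is injective on the sample. Choose the extra neurons of the last hidden layer to span $\mathbb R^n$, and differentiate in the output weights.

Finally, nondegenerate features make it expensive to fit the data.

**Lemma 12.** *Let $1\le\ell\le L-1$. Let $S$ consist of $s\le H$ sample points at which $\nabla_xf_1(\cdot;\theta_0)\ne0$. Then some neighborhood $U$ of $\theta_0$ satisfies, uniformly in $\delta>0$,*
$$\mathrm{Vol}(U\cap\mathcal N_\varepsilon\cap\{\Delta_{\ell,S}\ge\delta\})=O(\varepsilon^s/\delta).$$

*Proof.* Write $f_1=F(z^{(\ell+1)})$, where $F$ depends on the later layers. By the chain rule, $\nabla F\neq0$ at $z^{(\ell+1)}(x;\theta_0)$ for each $x\in S$. Choose a unit vector $u$ orthogonal to none of these gradients. On a small ball $U$ around $\theta_0$, we then have $|\partial_uF(z^{(\ell+1)}(x))|\ge\beta>0$ for all $x\in S$.

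Decompose $W^{(\ell+1)}=W_\perp+uv^\top$ with $u^\top W_\perp=0$, and fix every coordinate except $v$. The matrix defining $\Delta_{\ell,S}$ is then fixed. If $v$ and $v'$ both give points of $U\cap\mathcal N_\varepsilon$, the mean value theorem yields
$$|(v-v')\cdot\tilde h^{(\ell)}(x)|=O(\varepsilon)\qquad(x\in S).$$
Fix also the coordinates of $v$ outside a largest minor. The other $s$ coordinates lie in a set of volume $O(\varepsilon^s/\Delta_{\ell,S})$. Now integrate over the fixed coordinates. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 4

### D.1 Counting real parameters

A *formula* is a finite expression built with $+$, $\times$ and $\tanh$ from the coordinates of $x$, the components of $f^*(x)$, rational numbers, and variables $\eta_1,\eta_2,\dots$.

A finite family of functions has *cost at most $P$* if all its members are given by formulas evaluated at one common $\eta\in\mathbb R^P$. A vector space has cost at most $P$ if one of its bases does.

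**Lemma 13.** *Almost surely, the following hold for all $P$.*

*(a) A function of cost at most $P$ that vanishes at more than $P$ sample points is zero.*

*(b) A linearly independent family of $s$ functions with cost at most $P$ remains independent on every set of more than $P+s$ sample points.*

*Proof.* There are countably many formulas and countably many finite sets of indices. Applying (4) to every pair gives (a). A linear combination of the family in (b) has cost at most $P+s$, so (b) follows. ∎

This event holds for all functions and point sets at once. We may therefore choose them depending on the sample. From now on we work on this event.

**Lemma 14.** *Let $V$ have dimension $r$ and cost at most $P$. Let $\{z_j\}\subset V$ be a finite family with $\operatorname{rk}_{\mathbb Q}\{z_j\}\le q$, and put $V'=\operatorname{span}\{1,\tanh z_j\}$. Suppose that $A$ is a set of sample points with*
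$$\dim(V'|_A)<R,\qquad |A|>P+qr+2R.$$
*Then $\dim V'<R$, and $V'$ has cost at most $P+qr+R$.*

*Proof.* There are $\zeta_1,\dots,\zeta_q\in V$ such that every $z_j$ is a rational combination of them plus a real constant. Together the $\zeta_a$ cost at most $P+qr$. Hence any family of at most $R$ of the generators $1,\tanh z_j$ costs at most $P+qr+R$.

If $R$ generators were independent, Lemma 13(b) would make them independent on $A$, contrary to the hypothesis. So a basis chosen among the generators has fewer than $R$ members, and it has the stated cost. ∎

### D.2 The upper bound

Apply Lemma 10 with $K=\lceil H^{1/(D+1)}\rceil$, and set
$$R=\lceil\Lambda\rceil+1=O(H^{D/(D+1)}),\qquad M=(2D+1)R.$$
Note that $R\ge d^*\ge m+1$.

Let $K_1\ge2$ be the least integer with $\binom{K_1+D}{D+1}\ge2R$. Then $K_1=O(R^{1/(D+1)})$, and so
$$RK_1=O\big(H^{D(D+2)/(D+1)^2}\big)=o(H).$$
We choose $H_0$ so that, for $H\ge H_0$,
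$$H\ge2R(K_1+1). \tag{6}$$

Call $\theta_0\in\Theta$ *light* if some neighborhood $U$ of it satisfies $\mathrm{Vol}(U\cap\mathcal N_\varepsilon)=O(\varepsilon^R)$, and *heavy* otherwise.

**Lemma 15.** *If $n\ge LM$, then almost surely every heavy point lies in $\bar\Theta$.*

*Proof.* Let $\theta_0$ be heavy. By continuity it is an interpolator. All neurons and spaces $V_\ell$ below are taken at $\theta_0$. Put
$$A=\{x_i:i\in[n],\ \nabla_xf_1(x_i;\theta_0)\neq0\},\qquad P=(L-2)M .$$

**Step 1: The ranks are small.** We have
$$\operatorname{rank}J_n(\theta_0)<R,\qquad \dim(V_\ell|_A)<R\quad(1\le\ell\le L-1). \tag{7}$$
If the first inequality failed, $R$ of the residuals would be part of a local coordinate system, and $\theta_0$ would be light. If the second failed, some $S\subset A$ with $|S|=R$ would have $\Delta_{\ell,S}$ bounded below near $\theta_0$. Then $\theta_0$ would be light by Lemma 12.

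**Step 2: The set $A$ is large.** For $I\subset[n]$, consider the map
$$((x_i)_{i\in I},\theta)\mapsto(g_1(x_i;\theta))_{i\in I}$$
on the open set where $\nabla_xg_1(x_i;\theta)\neq0$ for all $i\in I$. It is a submersion, so its zero set is a manifold. Apply Sard's theorem to the projection of this manifold onto the inputs. For almost every $(x_i)_{i\in I}$, the derivative of the map in $\theta$ then has rank $|I|$ at each of its zeros.

Almost surely this holds for all $I$ at once. By (7), $\nabla_xg_1(x_i;\theta_0)\ne0$ for fewer than $R$ indices. At every other index, $\nabla_xf_1(x_i;\theta_0)=\nabla f_1^*(x_i)$, which is almost surely nonzero. Therefore
$$|A|>n-R\ge P+(4D+1)R\ge P+(D+3)R. \tag{8}$$

**Step 3: The layers $0,\dots,L-2$ have small cost.** We prove by induction that
$$\dim V_\ell\le R,\qquad \operatorname{trdeg}V_\ell\le D,\qquad V_\ell\text{ has cost at most }\ell M .$$
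This holds for $V_0$, which is spanned by $1$ and the $m$ input coordinates.

Let $1\le\ell\le L-2$, and suppose that $D+1$ neurons of layer $\ell$ are algebraically independent. Their preactivations lie in $V_{\ell-1}$, so together they cost at most $(\ell-1)M+(D+1)R$.

By the definition of $K_1$, we can choose $2R$ distinct monomials of degree less than $K_1$ in these neurons. The monomials are linearly independent and need no further parameters. By Lemma 13(b) and (8), they are independent on $A$. They therefore restrict to a basis of $\mathbb R^S$ for some $S\subset A$ with $|S|=2R$.

Split a small neighborhood $U$ of $\theta_0$ according to whether $\Delta_{\ell+1,S}\ge\varepsilon^R$. On the first part apply Lemma 12 to layer $\ell+1$. On the second apply Lemma 11(b) with $\tau=\sqrt\varepsilon$. By (6),
$$\mathrm{Vol}(U\cap\mathcal N_\varepsilon)=O(\varepsilon^{2R}/\varepsilon^R)+O\big(\varepsilon^{(H-2R)/(2K_1)}\big)=O(\varepsilon^R).$$
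This contradicts heaviness. Hence $\operatorname{trdeg}V_\ell\le D$.

By (3),
$$\operatorname{rk}_{\mathbb Q}\{z_j^{(\ell)}\}\le\operatorname{trdeg}V_{\ell-1}+\operatorname{trdeg}V_\ell\le2D.$$
By (7) and (8), Lemma 14 applies with $q=2D$. It gives $\dim V_\ell<R$ and cost at most $(\ell-1)M+2DR+R=\ell M$. This completes the induction.

**Step 4: Each output has small cost.** Let $V=V_{L-2}$, $r=\dim V$ and $b=\lceil R/r\rceil$, so that $R\le br\le2R$. Fix an output $o$. Call a neuron of layer $L-1$ *active* if its weight to $o$ is nonzero.

Suppose that $b$ active neurons $h_1,\dots,h_b$ are algebraically independent over the field $\mathbb R(V)$. Differentiating $f_o$ in their incoming weights produces the space
$$(1-h_1^2)V+\dots+(1-h_b^2)V .$$
By algebraic independence, this sum is direct. It has dimension $br$ and cost at most $P+br$. Since $n>P+4R\ge P+2br$, Lemma 13(b) gives $\operatorname{rank}J_n(\theta_0)\ge br\ge R$. This contradicts (7).

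Hence $V$ and the active neurons together have transcendence degree at most $D+b-1$. By (3), the active preactivations have $\mathbb Q$-rank $q\le D+b-1$, and so $qr\le(D+1)R$. By (7), (8) and Lemma 14, the span of $1$ and the active neurons has dimension less than $R$ and cost at most $P+(D+2)R$.

It follows that $f_o-f_o^*$ has cost at most $P+(D+3)R<n$. It vanishes on the sample, so it is zero by Lemma 13(a). This holds for every output, and thus $\theta_0\in\bar\Theta$. ∎

*Proof of Proposition 4 and Theorem 3(i).* Let $n\ge LM$, and note that $LM=O(H^{D/(D+1)})$. The outputs are bounded, so $\mathcal L$ is continuous. The set $\{\mathcal L\ge\delta\}$ is therefore compact, and by Lemma 15 it consists of light points. A finite cover gives
$$\mathrm{Vol}(\mathcal N_\varepsilon\cap\{\mathcal L\ge\delta\})=O(\varepsilon^R).$$
Lemma 10 gives $\mathrm{Vol}(\mathcal N_\varepsilon)\gtrsim\varepsilon^{R-1}$, and Proposition 4 follows. By the portmanteau theorem, every G&C law gives mass zero to each open set $\{\mathcal L>\delta\}$. ∎

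### D.3 The lower bound

We prove Theorem 3(ii). Let $S=\{x_1,\dots,x_n\}$. Almost surely, the hypothesis of Lemma 11 holds with $\ell=L-2$ at every $\theta_0\in\bar\Theta$, for the following value of $K$.

- If $L=2$, take the least $K\ge2$ with $\binom{K-1+m}{m}\ge n$. Then $K=O(n^{1/m})$.
- If $L\ge3$, take $K=\max\{n,2\}$. The values $f_1^*(x_i)$ are distinct, so $h^{(L-2)}$ is injective on $S$.

For $C$ large and $n\le H^\gamma/C$, we have $n(pK+1)<H$ and $n\le H-m_{L-1}^*$.

Let $w$ denote the parameters of the hidden layers. Let $\bar W$ be the projection of $\bar\Theta$ onto these coordinates, which is compact, and put $\Delta=\Delta_{L-1,S}$. Near each point of $\bar W$, Lemma 11(b) gives
$$\mathrm{Vol}\{w:\Delta\le t\}=O\big(t^{(H-n)/(nK)}\big).$$
The exponent exceeds $p$. So $\Delta^{-p}$ is integrable on a neighborhood of $\bar W$.

Next, $\bar W$ is a null set. For $w\in\bar W$, the map $h^{(L-2)}$ is nonconstant and $f_1^*\in V_{L-1}$. Write $h_j=h_j^{(L-1)}$, and take the least $j$ with $f_1^*\in\operatorname{span}\{1,h_1,\dots,h_j\}$. Then $j\geq1$ and
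$$h_j\in\operatorname{span}\{1,f_1^*,h_1,\dots,h_{j-1}\}.$$
By (C1), this is a null condition on the weights of neuron $j$.

For fixed $w$, each row of output weights compatible with $\mathcal N_\varepsilon$ lies in a set of volume $O(\varepsilon^n/\Delta)$. On the other hand, (C2) and the submersion theorem give $\mathrm{Vol}(\mathcal N_\varepsilon)\gtrsim\varepsilon^{np}$. Hence every G&C law $\nu$ and every open set $\mathcal O\supset\bar W$ satisfy
$$\nu(\bar\Theta)\le\nu(w\in\mathcal O)\le\limsup_{\varepsilon\to0}\nu_{n,\varepsilon}(w\in\mathcal O)\le C'\int_{\mathcal O}\Delta^{-p}\,dw,$$
with $C'$ independent of $\mathcal O$. Shrinking $\mathcal O$ to $\bar W$ gives $\nu(\bar\Theta)=0$. ∎

### D.4 The codimension

We prove Theorem 3(iii). For $I\subset[H]$, consider the part of $\bar\Theta$ on which $1$ and the neurons indexed by $I$ form a basis of $V_{L-1}$. These parts cover $\bar\Theta$.

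Fix the earlier layers and the neurons in $I$. Since $h^{(L-2)}$ is nonconstant, (C1) shows that each other neuron of layer $L-1$ satisfies a condition of codimension at least one. Given all hidden weights, the output weights satisfy $p(|I|+1)$ independent linear equations. The total codimension is at least $(H-|I|)+(|I|+1)=H+1$. ∎

## Appendix E. Proofs of Theorems 5 and 6

### E.1 Proof of Theorem 5

It suffices to find $\bar\theta\in\bar\Theta\cap\operatorname{int}\Theta$ with $\rho(\bar\theta)>c$. Theorem 2 then gives $k_{\rm U}=c+1$. For $n<c$, Lemma 9 gives $\dim\hat\Theta_n\ge d-n>\bar d$, so $\bar\Theta$ has uniform measure zero.

Start from an embedded teacher in $\operatorname{int}\Theta$, and let $V=V_{L-2}$. If $L\ge3$, use (C1) to choose the extra neurons so that $\dim V\ge H-m_{L-2}^*$.

Let $\zeta$ be a nonconstant component of $h^{(L-2)}$. By (3), the functions $\tanh(\alpha\zeta)$ with $|\alpha|<B$ have infinite transcendence degree. We can therefore choose $s=\lfloor(H-m_{L-1}^*)/2\rfloor$ of them, say $h_1,\dots,h_s$, algebraically independent over $\mathbb R(V)$.

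Assign each $h_j$ to two extra neurons of the last hidden layer, with opposite nonzero output weights in $(-B,B)$. The resulting $\bar\theta$ still represents the teacher. Its parameter derivatives span a space containing
$$\bigoplus_{j=1}^s\big(\mathbb Rh_j\oplus(1-h_j^2)V\big),$$
where the sum is direct by algebraic independence. Thus $\rho(\bar\theta)\ge s(1+\dim V)$.

For $L=2$, this is at least $3H/2-O(1)$, while (5) gives $c\le H+d^*$. For $L\ge3$, it is quadratic in $H$, while $c=O(H)$. In both cases $\rho(\bar\theta)>c$ for large $H$. ∎

### E.2 Proof of Theorem 6

For $\omega=(b,w)\in\mathbb R^{1+m}$, put $\phi(\omega)=(\tanh(b+w\cdot x_i))_{i\in[n]}$.

**Lemma 16.** *Almost surely, every subspace $E\subset\mathbb R^n$ with $\dim E<n-2m-2$ satisfies $\dim\phi^{-1}(E)\le1$.*

*Proof.* Almost surely, the $nm$ coordinates of the sample are algebraically independent over $\mathbb Q$. Suppose that $\dim\phi^{-1}(E)\ge2$. Then $\phi^{-1}(E)$ contains an analytic arc $(b(t),w(t))$ with $w'(0)\ne0$. Put $z_i(t)=b(t)+w(t)\cdot x_i$.

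If $\sum_iq_iz_i$ is constant for some $q\in\mathbb Q^n$, then
$$\sum_iq_i\big(b'(0)+w'(0)\cdot x_i\big)=0 .$$
Independent vectors $q$ give independent affine equations for the sample over the field $\mathbb Q(b'(0),w'(0))$. This field has transcendence degree at most $m+1$ over $\mathbb Q$, so there are at most $m+1$ such equations. Therefore $\operatorname{rk}_{\mathbb Q}\{z_i\}\ge n-m-1$.

The functions $z_i$ span a space of dimension at most $m+1$. The functions $\tanh z_i$ span a space of dimension at most $\dim E$. Now (3) gives $n-m-1\le m+1+\dim E$, a contradiction. ∎

**Step 1: Stratifying the interpolators.** For $I\subset[H]$, put $r=|I|+1$. Let $\Sigma_I\subset\hat\Theta_n$ be the set on which $\mathbf 1$ and $\{\phi(\omega_j)\}_{j\in I}$ form a basis of $V_1$ restricted to the sample. These sets cover $\hat\Theta_n$.

Given the hidden weights, interpolation imposes $pr$ independent equations on the output weights. Given $\omega_I=(\omega_j)_{j\in I}$, each of the other $H+1-r$ neurons lies in $\phi^{-1}(E)$, where $E$ is the span of the basis. With Lemma 16, this gives
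$$\operatorname{codim}\Sigma_I\ge\begin{cases}pr&\text{always},\\ pr+m(H+1-r)&\text{if }r<n-2m-2.\end{cases} \tag{9}$$

**Step 2: The codimension of $\bar\Theta$.** Since $\bar\Theta\subset\hat\Theta_n$, taking $n>H+2m+3$ in (9) gives $c\ge\mu(H+1)$.

By (5), $c\le d^*+pH$. Alternatively, set $w_j=0$ for every extra neuron, let its bias and its small output weights vary freely, and compensate with the output bias. This gives $c\le d^*+mH$. Hence $c\le d^*+\mu H$.

**Step 3: The upper bound on $k_{\rm U}$.** Let $n\ge\mu H/p+d^*+2m+3$. By (1), it suffices to show that $\operatorname{codim}(\Sigma_I\setminus\bar\Theta)>c$ for every $I$. If $r\ge n-2m-2$, this follows from (9), because $pr>\mu H+d^*$.

Suppose that $r<n-2m-2$. On $\Sigma_I$, each component of $f^*$ and each neuron outside $I$ agrees on the sample with a combination of $1$ and the neurons in $I$. If all these relations held identically, every component of $g$ would be such a combination that vanishes on the sample, and so $g\equiv0$.

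On $\Sigma_I\setminus\bar\Theta$, one of the relations therefore holds on the sample but not identically. It involves $\omega_I$, the $r$ coefficients, and at most $m+1$ further parameters. Apply (4) to each of the finitely many possible relations, and project. This confines $\omega_I$ to a set of codimension at least $n-r-m-1$. The conditions counted in (9) concern the remaining coordinates, so
$$\operatorname{codim}(\Sigma_I\setminus\bar\Theta)\ge pr+m(H+1-r)+(n-r-m-1)=(p-m-1)r+mH+n-1 .$$

If $p>m$, this is at least $mH+n-1>c$. If $p\le m$, then $r\le H+1$ shows that it is at least
$$pH+(n-H)+p-m-2>pH+d^*\ge c.$$

**Step 4: The lower bound on $k_{\rm U}$.** Let $n=\min\{\lfloor c/p\rfloor,\ H-m_1^*-1\}$. If $n\le0$, there is nothing to prove. Otherwise, (C2) applied to $n+1$ points and Lemma 9 give $k_{\rm U}>n$. By Step 2, both bounds on $k_{\rm U}$ equal $c/p+O(1)$. ∎
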